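\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{How Much Can Orchestration Gain?\\ A Sharp Factor of Three for Pairwise Matching\\ with Relocations and Unbounded Queues}
\author{Claude}
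\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In organ exchange and other matching markets, items change while they wait. Such systems are often run by simple priority rules, and Mignacco, Jonckheere and Stoltz proposed to improve on these rules by orchestrating them according to the state of the queues. We determine the largest possible gain over the best single rule. We assume Poisson arrivals, unbounded queues, nonnegative rewards and known rates. Items change class as independent Markov chains and eventually depart. For pairwise matches on any compatibility graph, we compute in polynomial time a fixed priority list that earns at least one third of the long-run average reward of the best online policy. The constant is sharp: on a bipartite graph with six classes, an orchestration of two experts can earn almost three times as much as every static greedy policy. To our knowledge, earlier constant-factor guarantees for matching queues all require items to keep their class. For matches of up to $k$ items, our guarantee is $1/(2^k-1)$. With periodic matching, it also holds for time-varying rates and rewards, using lists that depend only on the period. With queues of capacity one, static greedy policies have no constant guarantee.
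\end{abstract}

\section{Introduction}

A matching system receives items over time, stores them in queues, and earns a reward whenever it removes a compatible group. In many applications the stored items evolve. A patient on a transplant list moves between urgency levels, which changes both the value of a transplant and the risk of losing the patient. The operator must therefore decide whom to match and at which stage of their evolution.

\citet{MJS25} model this situation with arrivals, departures and \emph{relocations} between classes. The number of states is exponential in the number of classes. They therefore start from a few interpretable greedy rules, called experts, and learn state-dependent weights over them with the Adv2 method \citep{JMS25}. Their regret bounds compare the learner to the best mixture of the given experts. In one of their organ exchange experiments orchestration reaches the value of the best expert, and in another it exceeds it. This leaves two questions open. How much can orchestration gain over a well-chosen expert? And can one find, without exploring the state space, an expert that is provably comparable to the optimal policy?

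Much is known when items keep their class. \citet{Collina20} and \citet{AS22} gave constant-factor guarantees, which were improved by \citet{PW24} and, in special cases, by \citet{ArS25}. Recently, \citet{ANNS26} showed that a static priority policy earns half of the reward of an omniscient planner. With relocations, no constant fraction of that benchmark is attainable (Remark~\ref{rk:prophet}), so the natural benchmark is the best online policy. A new difficulty also appears. Two waiting items may have many successive opportunities to be matched with each other, and each pair faces its own stopping problem while competing with all other pairs.

We answer both questions for unbounded queues. This is a restriction relative to \citet{MJS25}, whose queues have a finite capacity, and we show that it cannot simply be dropped.

\subsection*{Contributions}

Throughout, arrivals are Poisson, items evolve as independent Markov chains, rewards are nonnegative, and the rates are known.

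\paragraph{A priority expert with a guarantee against all online policies.}
Suppose that queues are unbounded and that matches involve at most $k$ items.
\begin{itemize}
\item If every item eventually departs, a fixed priority list earns at least $1/(2^k-1)$ of the optimal long-run average reward (Theorem~\ref{th:main}). This is $1/3$ for pairs, and $1/7$ when three-way exchanges are allowed. The compatibility structure and the relocation rates are arbitrary. The list is obtained from a convex quadratic program, in polynomial time for fixed $k$.
\item In a finite-horizon model with periodic matching, the same fraction is guaranteed when all parameters vary with time (Theorem~\ref{th:periodic}). The list then depends on the period but not on the state. This also covers the discounted criterion from an empty system, up to an arbitrarily small error (Corollary~\ref{cor:discount}).
\end{itemize}

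\paragraph{The exact worst-case gain of orchestration.}
For pairwise matches, an orchestration of two experts can outperform every static greedy policy by a factor arbitrarily close to $3$ (Theorem~\ref{th:tight}). Under the assumptions of Theorem~\ref{th:main}, the supremum of the gain over the best priority expert is therefore exactly $3$. Without relocations it is at most $2$, by \citet{ANNS26}. With relocations and queues of capacity one, it is unbounded (Proposition~\ref{prop:buffer}).

\paragraph{Organization of the paper.}
Section~\ref{sec:setting} describes the model. Section~\ref{sec:strategy} constructs the expert and states its guarantees. Section~\ref{sec:examples} gives the two lower-bound examples, and Section~\ref{sec:conclusion} lists open questions. The proofs are in the appendices.

\section{Matching with relocations: setting and objectives}\label{sec:setting}

There are $I$ classes. Items arrive in class $i$ according to independent Poisson processes of rates $\lambda_i\ge0$, and we write $|\lambda|=\sum_i\lambda_i$. Independently of the others, an item of class $i$ departs at rate $\mu_i\geq 0$ and relocates to class $j\ne i$ at rate $\nu_{ij}\geq 0$. Let $B$ be the matrix with entries
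\[
B_{ij}=\nu_{ij}\quad(j\neq i),\qquad B_{ii}=-\mu_i-\sum_{j\ne i}\nu_{ij}.
\]
The state is the vector $N_t\in\N^I$ of queue lengths, with $N_0=0$. Queues are unbounded, except in Section~\ref{sec:buffer}.

A \emph{match} is a nonzero vector $e\in\N^I$ that uses $e_i$ items of class $i$. It is feasible in state $n$ if $n\ge e$. We are given a set $\gE$ of matches of sizes $|e|=\sum_ie_i\le k$, with rewards $g_e\ge0$. The model is \emph{pairwise} if all matches have size $2$. In that case $\gE$ is the edge set of a compatibility graph.

\paragraph{Policies.}
We attach to each item its \emph{path} of classes, from arrival to departure, and let this path run on virtually after the item is matched. Each item also carries an independent uniform label in $[0,1]$, used to break ties. An item is \emph{waiting} if it has arrived, has not departed, and is unmatched. Let $\gF_t$ contain the history of all paths up to time $t$, together with any independent randomization. An online policy matches waiting items at stopping times of this filtration, on the basis of the information then available. Several matches may be made at the same instant.

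Let $R_T(\pi)$ be the expected reward of a policy $\pi$ on $[0,T]$, and set
\[
\rho(\pi)=\liminf_{T\to\infty}\frac{R_T(\pi)}{T},\qquad
\bar\rho(\pi)=\limsup_{T\to\infty}\frac{R_T(\pi)}{T},\qquad
\rho^\star=\sup_\pi\bar\rho(\pi).
\]

\paragraph{Expert policies.}
A \emph{priority expert} is an ordered list of some of the matches in $\gE$. As long as a listed match is feasible, the expert immediately performs the first feasible one, using the items with the smallest labels in each class. An \emph{orchestration} of several experts uses the current state to choose, possibly at random, which expert makes the next decision. Every orchestration is an online policy.

\begin{assumption}\label{as:depart}
Every item eventually departs, that is, $B$ is invertible. Moreover, all coordinates of the row vector $m=\lambda(-B)^{-1}$ are positive.
\end{assumption}

The second condition only removes classes that are never visited.

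\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Data:} rates $\lambda,\mu,\nu$, matches $\gE$, rewards $g$.

\smallskip
\textbf{Decision:} one ordered list of matches, fixed before the system starts.

\smallskip
\textbf{Objective:} earn a fraction of $\rho^\star$ that depends neither on the number of classes, nor on the rates, nor on the rewards.}}
\end{center}

\section{Construction of the Expert and Performance Guarantees}\label{sec:strategy}

\subsection{Averaged Advantages}

The value function of a greedy policy is hard to compute. We work instead with the policy that never matches, and give it an auxiliary reward.

Let $Y_t$ be the state under that policy, which we call the \emph{free system}. Its coordinates are independent Poisson variables with means $m(t)=\lambda\int_0^te^{uB}\,du\le m$. Its stationary law is that of a vector $Z$ of independent Poisson variables with means $m$. Writing $\one_i$ for the unit vectors, its generator is
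\begin{multline*}
\gL\psi(n)=\sum_i\lambda_i\bigl(\psi(n+\one_i)-\psi(n)\bigr)+\sum_in_i\mu_i\bigl(\psi(n-\one_i)-\psi(n)\bigr)\\
+\sum_{i\ne j}n_i\nu_{ij}\bigl(\psi(n-\one_i+\one_j)-\psi(n)\bigr).
\end{multline*}
We use the multi-index notation $\binom nb=\prod_i\binom{n_i}{b_i}$, $m^b=\prod_im_i^{b_i}$ and $b!=\prod_ib_i!$. For $x\in\R^{\gE}$, define the \emph{shadow reward} and its stationary mean by
\[
f_x(n)=\sum_{e\in\gE}x_e\binom ne,\qquad
S_x=\E f_x(Z)=\sum_{e\in\gE}w_ex_e,\qquad\text{where } w_e=\frac{m^e}{e!}.
\]
In words, every group of waiting items with composition $e$ pays $x_e$ per unit of time.

\begin{lemma}[Polynomial critic]\label{lem:critic}
Under Assumption~\ref{as:depart}, there is a unique polynomial $\Phi_x$ of degree at most $k$ such that $\Phi_x(0)=0$ and
\begin{equation}\label{eq:poisson}
\gL\Phi_x=S_x-f_x.
\end{equation}
It depends linearly on $x$.
\end{lemma}

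Thus $\Phi_x$ is the relative value function of the free system for the shadow reward. We define the \emph{price} and the \emph{averaged advantage} of a match by
\[
p_x(e)=\E\bigl[\Phi_x(Z+e)-\Phi_x(Z)\bigr],\qquad \bar A_x(e)=g_e-p_x(e).
\]
For $\epsilon\ge0$, a vector $x\ge0$ is \emph{$\epsilon$-balanced} if
\[
\bar A_x(e)\le\epsilon\ \text{ for all } e\in\gE,\qquad
\bar A_x(e)\ge-\epsilon\ \text{ whenever } x_e>0.
\]
The tolerance $\epsilon$ allows for errors in the computation or estimation of the advantages.

\begin{lemma}[Existence and computation]\label{lem:qp}
Under Assumption~\ref{as:depart}, the quadratic program
\begin{equation}\label{eq:qp}
\text{minimize }\sum_{e\in\gE}w_ex_e\bigl(p_x(e)-g_e\bigr)
\quad\text{subject to}\quad x_e\ge0,\ \ p_x(e)\ge g_e\quad(e\in\gE)
\end{equation}
is convex and has minimum $0$. Its minimizers are $0$-balanced. For fixed $k$ and rational data, one of them can be computed exactly in polynomial time.
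\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

\paragraph{The pairwise case.}
View $x$ as a symmetric matrix $X$, with $X_{ij}=x_{\{i,j\}}$ on edges and $X_{ij}=0$ elsewhere. Then
\begin{equation}\label{eq:pair}
p_x(\{i,j\})=v_i+v_j+W_{ij},\qquad v=(-B)^{-1}Xm^{\top},\qquad BW+WB^{\top}=-X.
\end{equation}
The term $v_i$ prices the future encounters of an item of class $i$ with the rest of the population. The term $W_{ij}$ prices the option of matching the same two items later. Only $I\times I$ matrices are involved.

\subsection{Guarantee for the Long-Run Average Reward}

Let $\pi_x$ be a priority expert that lists the matches $\{e:x_e>0\}$, in any order.

\begin{theorem}[Control of the average reward]\label{th:main}
Suppose that queues are unbounded, that matches have size at most $k$, and that Assumption~\ref{as:depart} holds. If $x$ is $\epsilon$-balanced, then
\[
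\rho(\pi_x)\ge S_x-\epsilon|\lambda|
\qquad\text{and}\qquad
\rho^\star\le(2^k-1)S_x+\epsilon|\lambda|.
\]
In particular, if $x$ solves \eqref{eq:qp}, then $\rho(\pi_x)\ge\rho^\star/(2^k-1)$. In the pairwise case, $\rho(\pi_x)\ge\rho^\star/3$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For the first inequality, note that $\pi_x$ never collects any shadow reward. By \eqref{eq:poisson}, its matches must therefore reduce $\Phi_x$ at rate $S_x$. The reduction caused by one match depends on the items left behind, whose law we do not know. Lemma~\ref{lem:palm} shows that replacing these items by $Z$ can only increase the expected reduction. Each match thus removes at most its price on average.

For the second inequality, we let the items matched by an arbitrary policy continue along their paths. The sum of their prices is at most the shadow reward they would add to an independent free system. They can at most double its population, and doubling multiplies the mean shadow reward by at most $2^k$.

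\begin{remark}[Costs]
\citet{MJS25} also charge costs for departures and relocations. Let $c_i\geq 0$ be the expected total future cost of an item of class $i$ that is never matched. The average net reward of a policy is $-\sum_i\lambda_ic_i$ plus its average reward for the modified rewards $g_e+\sum_ie_ic_i$. Theorem~\ref{th:main} then applies to the improvement over never matching.
\end{remark}

\begin{remark}[Why the benchmark is online]\label{rk:prophet}
The classical doubling example rules out a comparison with an omniscient planner. Items arrive at rate $1$ in class $0$. From class $j<J$, they move to class $j+1$ or depart with equal probabilities, and from class $J$ they depart. Matching an item of class $j$, alone or with an abundant partner, pays $2^j$. By optional stopping, an online policy earns at most $1$ per item. A planner who knows the paths earns $1+J/2$ per item on average.
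\end{remark}

\subsection{Time-Varying Parameters and Discounting}

Now let matches be made in periods $t=1,\dots,H$, starting from an empty system with unbounded queues. In period $t$, the items first move independently according to a substochastic matrix $P_t$, whose missing mass corresponds to departures. Independent Poisson numbers of new items then arrive, with means $\lambda_{t,i}$. Finally, any number of matches can be made, with rewards $g_{t,e}\ge0$. Assumption~\ref{as:depart} is not needed.

A \emph{schedule} is a sequence of $H$ priority lists, fixed in advance. In period $t$, it applies the $t$-th list until no listed match is feasible. It is an orchestration that looks only at the clock.

\begin{theorem}[Non-stationary control]\label{th:periodic}
In the periodic model with matches of size at most $k$, some schedule earns at least $1/(2^k-1)$ of the optimal expected total reward of online policies. For fixed $k$ and rational data given period by period, it can be computed in polynomial time.
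\end{theorem}

\begin{corollary}[Discounted reward]\label{cor:discount}
Consider the continuous-time model with unbounded queues, with or without Assumption~\ref{as:depart}. Let $V^\star$ be the optimal expected reward from the empty state, discounted at rate $\beta>0$. Let $q=\max_i|B_{ii}|$ and $g_{\max}=\max_eg_e$. For every $h>0$ and $T=Hh$, some schedule that matches at times $h,2h,\dots,T$ has discounted value at least
\[
\frac{e^{-(kq+\beta)h}}{2^k-1}\Bigl(V^\star-g_{\max}|\lambda|\,(T+1/\beta)\,e^{-\beta T}\Bigr).
\]
\end{corollary}

See Appendix~\ref{app:periodic} for both proofs.

\paragraph{Related Work and Comparison.}
The closest result is that of \citet{ANNS26}. For pairwise matches without relocations, it is stronger than Theorem~\ref{th:main} in both its constant and its benchmark. Theorem~\ref{th:tight} and Remark~\ref{rk:prophet} show that, for static priority policies, neither feature survives relocations. The benefit of adaptivity with fixed classes is studied by \citet{AAS25}. Changing health states have been treated through fluid models, for instance by \citet{Akan12}. Our guarantees involve no large-market limit.

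Choosing prices that equal the future surplus they protect is an idea from prophet inequalities. \citet{GW19} use it to obtain a factor $3$ for bipartite matching with independent edge values, and \citet{Correa22} extend it to bundles. \citet{MRST20} use a related approximation of the value function by products of availabilities. In these works the resources are given in advance and do not evolve at random. Here they arrive and evolve, which leads us to price groups of items, as in the term $W_{ij}$ of \eqref{eq:pair}.

Comparing the queues of a greedy policy with Poisson queues is also an established idea when classes are fixed; see in particular \citet[Lemma~1]{ArS25}. We claim no priority for this principle. Lemma~\ref{lem:palm} is the version we need, which holds for moving items at the instants of matches.

\section{Example models}\label{sec:examples}

Our lower bounds concern pairwise models, and they apply to more policies than priority experts. A \emph{static greedy policy} is based on a fixed set $D$ of ordered pairs of compatible classes. When an item enters class $i$, by arrival or relocation, it is matched at once if some class $j$ with $(i,j)\in D$ has a waiting item. The choice among such items is arbitrary, and no other matches are made. This family contains the priority experts, match-the-longest, uniform matching, and their restrictions to subgraphs.

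\subsection{An Organ Exchange Model Attaining the Factor Three}

Recipients climb through four urgency levels $r_0,\dots,r_3$. There are common donors $c$ and rare donors $d$, and donors never change class. Table~\ref{tab:example} gives the parameters in terms of a large number $M$. They are chosen to be extreme, not to be realistic.

\begin{table}[ht]
\centering
\caption{Parameters of the organ exchange example.}\label{tab:example}
\smallskip
\begin{tabular}{cccc}
\toprule
Class & Arrival & Relocation to next level & Departure\\
\midrule
$r_0$ & $1$ & $M$ & $0$\\
$r_1$ & $0$ & $M^4$ & $0$\\
$r_2$ & $0$ & $M^4$ & $0$\\
$r_3$ & $0$ & -- & $1/M$\\
$c$ & $M^8$ & -- & $1$\\
$d$ & $1/M$ & -- & $M^2$\\
\bottomrule
\end{tabular}
\qquad
\begin{tabular}{cc}
\toprule
Edge & Reward\\
\midrule
$\{r_1,c\}$ & $1$\\
$\{r_2,d\}$ & $M^3$\\
$\{r_3,d\}$ & $M$\\
\bottomrule
\end{tabular}
\end{table}

Let $\pi_{\rm all}$ list the three edges by decreasing reward, and let $\pi_{\rm res}$ list only $\{r_2,d\}$. These are instances of the experts $\pi_2$ and $\pi_3$ of \citet{MJS25}. Let $\pi_{\rm orch}$ follow $\pi_{\rm all}$ in the states $n$ such that
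\begin{equation}\label{eq:switch}
\bigl(n_d=0\ \text{ and }\ n_{r_3}\ge1\bigr)\qquad\text{or}\qquad n_{r_0}+n_{r_1}+n_{r_2}=0,
\end{equation}
and follow $\pi_{\rm res}$ in all other states. The rule is re-evaluated after every event and every match.

\begin{theorem}[Sharpness]\label{th:tight}
In the model of Table~\ref{tab:example}, with unbounded queues, as $M\to\infty$,
\[
\rho(\pi_{\rm orch})\ge3-o(1)
\qquad\text{and}\qquad
\sup_{\pi\ \text{static greedy}}\bar\rho(\pi)\le1+o(1).
\]
Consequently, over pairwise models with unbounded queues that satisfy Assumption~\ref{as:depart} and $\rho^\star>0$, the supremum of the ratio of $\rho^\star$ to the average reward of the best priority expert equals $3$.
\end{theorem}

Each edge is worth about $1$ per unit of time. A static policy that uses $\{r_1,c\}$ removes almost all recipients before they reach the other two edges. One that uses $\{r_3,d\}$ spends the rare donors before they can meet a recipient at level $r_2$. The orchestration keeps a small reserve at level $r_3$, and suspends the two cheaper matches whenever a valuable encounter is possible. The proof is in Appendix~\ref{app:examples}.

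\subsection{Queues of Finite Capacity}\label{sec:buffer}

Suppose now that each queue holds at most $L$ items. An item that enters a full queue is discarded unless it is matched on entry.

\begin{proposition}\label{prop:buffer}
Let $L=1$. For every $J\ge1$ and $\delta>0$, there is a pairwise bipartite model with $J+1$ classes in which $\rho^\star\ge J-\delta$, while $\bar\rho(\pi)\le1+\delta$ for every static greedy policy $\pi$.
\end{proposition}

This is also proved in Appendix~\ref{app:examples}.

\section{Conclusion and Future Research}\label{sec:conclusion}

For pairwise matching with relocations, unbounded queues and eventual departures, one efficiently computable priority list earns a third of the optimal average reward, and this constant cannot be improved. Adding this list to any family of experts ensures that the best orchestration of the family is within a factor $3$ of the optimal policy.

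Several questions remain. We do not know whether $2^k-1$ is sharp for any $k\ge3$. Theorem~\ref{th:tight} does not cover rules that decline matches at random, so state-independent mixtures may have a better constant. Finally, Proposition~\ref{prop:buffer} leaves open whether some efficiently computable orchestration has a constant guarantee when capacities bind.

\newpage
\begin{center}{\Large\bf Supplementary material}\end{center}

\begin{itemize}
\item Appendix~\ref{app:lemmas} proves Lemmas~\ref{lem:critic} and~\ref{lem:qp}.
\item Appendix~\ref{app:main} proves Theorem~\ref{th:main}.
\item Appendix~\ref{app:periodic} proves Theorem~\ref{th:periodic} and Corollary~\ref{cor:discount}.
\item Appendix~\ref{app:examples} proves Theorem~\ref{th:tight} and Proposition~\ref{prop:buffer}.
\end{itemize}

\appendix

\section{Proofs of Lemmas~\ref{lem:critic} and~\ref{lem:qp}}\label{app:lemmas}

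\paragraph{Preparation.}
Let $\gP$ be the space of polynomials on $\N^I$ of degree at most $k$. The functions $\binom{\cdot}{b}$ with $|b|\le k$ form a basis of $\gP$. Let $\gC$ be the closed cone of their nonnegative combinations. The coefficient of $b=0$ in $\psi$ is $\psi(0)$, so $\psi\in\gC$ implies $\psi-\psi(0)\in\gC$.

For $n\in\N^I$, let $n^{(t)}$ be the composition, after time $t$, of a group of independently evolving items with initial composition $n$. Departed items are not counted. In expressions such as $Y_t+n^{(t)}$ or $Z+e^{(t)}$, the summands are independent. We use three facts.

\begin{itemize}
\item[(F1)] If $U$ has independent Poisson coordinates with means $z$, then for every polynomial $\psi$,
\[
\E\Bigl[\binom Ub\psi(U)\Bigr]=\frac{z^b}{b!}\,\E\psi(U+b).
\]
This follows by shifting the summation index. In particular $\E\binom Ub=z^b/b!$. Hence, for $\psi\in\gC$, the mean $\E\psi(U)$ is nondecreasing in $z$.

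\item[(F2)] If $\psi\in\gC$ and $a\in\N^I$, then $\psi(\cdot+a)-\psi\in\gC$, by Vandermonde's identity
\[
\binom{n+a}{b}=\sum_{b'\le b}\binom{a}{b-b'}\binom{n}{b'}.
\]
So $\psi$ and its increments are nondecreasing. If also $\psi(0)=0$, then $\psi(n+a)\ge\psi(n)+\psi(a)$.

\item[(F3)] If $\psi\in\gC$ and $U$ is an independent Poisson vector, then $n\mapsto\E\psi(U+n^{(t)})$ belongs to $\gC$. Indeed, $\E\psi(U+\cdot)\in\gC$ by (F2), and counting subsets of $|b|$ items gives
\[
\E\binom{n^{(t)}}{b}=\sum_{|a|=|b|}\binom na\,\Prob\bigl(a^{(t)}=b\bigr).
\]
The same argument applies to the moves of the periodic model.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:critic}]
The generator $\gL$ maps $\gP$ into itself. By Dynkin's formula, $\E\psi(Y_t+n^{(t)})=(e^{t\gL}\psi)(n)$ for $\psi\in\gP$. All terms are integrable, since the population up to time $t$ is at most $|n|$ plus a Poisson variable. Define
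\begin{equation}\label{eq:Phi}
\Phi_x(n)=\int_0^\infty\E\bigl[f_x(Y_t+n^{(t)})-f_x(Y_t)\bigr]\,dt.
\end{equation}
For fixed $n$, the integrand is bounded in absolute value by a constant times $\Prob(n^{(t)}\ne0)$. This probability decays exponentially by Assumption~\ref{as:depart}. The integral therefore converges in the finite-dimensional space $\gP$. It is linear in $x$ and vanishes at $n=0$.

For every $\psi\in\gP$, the polynomial $e^{t\gL}\psi$ converges to the constant $\E\psi(Z)$. Since $\gL$ annihilates constants,
\[
\gL\Phi_x=\int_0^\infty\gL e^{t\gL}f_x\,dt=S_x-f_x.
\]
If $\gL\psi=0$, then $\psi=e^{t\gL}\psi$ for all $t$, so $\psi$ is constant. This proves uniqueness.
\end{proof}

\paragraph{A formula for the prices.}
Let $F_x(n)=\E[f_x(Z+n)-f_x(Z)]$. Since $m(t)+me^{tB}=m$, the vector $Y_t+Z^{(t)}$ has the law of $Z$. Applying the linear form $\psi\mapsto\E[\psi(Z+e)-\psi(Z)]$ to \eqref{eq:Phi} gives
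\begin{equation}\label{eq:price}
p_x(e)=\int_0^\infty\E F_x\bigl(e^{(t)}\bigr)\,dt.
\end{equation}
If $x\ge0$, then $f_x$, $F_x$ and $\Phi_x$ belong to $\gC$ and vanish at $0$, by (F2) and (F3).

In the pairwise case, $F_x(n)=f_x(n)+\sum_in_i(Xm^\top)_i$. So \eqref{eq:price} gives \eqref{eq:pair}, with $W=\int_0^\infty e^{tB}Xe^{tB^\top}dt$.

\begin{proof}[Proof of Lemma~\ref{lem:qp}]
We use two classical results.
\begin{itemize}
\item Let $Q$ be a square matrix, not necessarily symmetric, with $x^\top Qx\ge0$ for all $x$. If the system $x\ge0$, $Qx+y\ge0$ is feasible, then it has a solution with $x^\top(Qx+y)=0$ \citep[Theorem~3.1.2]{CPS92}.
\item A convex quadratic program with rational data can be solved exactly in polynomial time \citep{KTK80}.
\end{itemize}
Set $(Qx)_e=w_ep_x(e)$ and $y_e=-w_eg_e$. For every $x\in\R^\gE$, (F1) and \eqref{eq:poisson} give
\[
x^\top Qx=\E\bigl[(f_x(Z)-S_x)\,\Phi_x(Z)\bigr]=-\E\bigl[\Phi_x(Z)\,\gL\Phi_x(Z)\bigr].
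\]
The function $\gL(\Phi_x^2)-2\Phi_x\gL\Phi_x$ is a sum of jump rates multiplied by squared increments of $\Phi_x$, so it is nonnegative. By stationarity, $\E[\gL(\Phi_x^2)(Z)]=0$. Hence $x^\top Qx\ge0$, and \eqref{eq:qp} is convex.

Next, let $x\ge0$ and $q=\max_i|B_{ii}|$. By (F2), $F_x(e)\ge f_x(e)\ge x_e$. No item of $e$ jumps before time $t$ with probability at least $\exp(-kqt)$, so \eqref{eq:price} gives $p_x(e)\ge x_e/(kq)$. Thus $x=kq\,g$ is feasible, and the first result above shows that the minimum of \eqref{eq:qp} is $0$. At a minimizer, each nonnegative term of the objective vanishes. As $w_e>0$, the minimizer is $0$-balanced.

Finally, \eqref{eq:poisson} is a rational linear system of dimension $\binom{I+k}{k}$. For fixed $k$, the matrix $Q$ can therefore be computed in polynomial time, and the second result applies.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

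\paragraph{Preparation.}
Fix $T$. The labeled paths of the items that arrive by time $T$ form a Poisson point process $\xi$. Its intensity measure $\Lambda$ is finite, and $\Lambda\{\omega:\omega(t)=i\}=m_i(t)$ for $t\le T$. The multivariate Mecke formula \citep[Chapter~4]{LP17} states that, for every measurable $\varphi\ge0$,
\begin{equation}\label{eq:mecke}
\E\sum_{\substack{\omega_1,\dots,\omega_r\in\xi\\ \text{distinct}}}
\varphi\bigl(\omega_1,\dots,\omega_r,\,\xi\setminus\{\omega_1,\dots,\omega_r\}\bigr)
=\int\E\varphi(\omega_1,\dots,\omega_r,\xi)\,d\Lambda^{\otimes r}.
\end{equation}

Fix a priority expert. Let $\gM_e(\xi)$ be the set of pairs $(t,G)$ such that the expert, run on $\xi$, matches the set of items $G$ at time $t\le T$, and $G$ then has composition $e$. Let $N^{t,G}$ be the vector of queue lengths just after this match.

\begin{lemma}[What a match leaves behind]\label{lem:palm}
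For all $e\in\gE$ and $b\in\N^I$, and every measurable function $a\ge0$,
\[
\E\sum_{(t,G)\in\gM_e(\xi)}a(t)\binom{N^{t,G}}{b}
\le\E\sum_{(t,G)\in\gM_e(\xi)}a(t)\,\frac{m(t)^b}{b!}.
\]
The same holds for a schedule in the periodic model, where $m(t)$ is the mean of the free system in period $t$.
\end{lemma}

\begin{proof}
We first show that items that are still waiting have had no influence on the run:
\begin{equation}\label{eq:delete}
\text{if all items of $U$ are waiting just after $(t,G)\in\gM_e(\xi)$, then $(t,G)\in\gM_e(\xi\setminus U)$.}
\end{equation}
Run the expert on $\xi$ and on $\xi\setminus U$, and let both runs act at all decision instants of the first. This does not alter the second run, because no listed match is feasible there between its own events.

We check by induction that, up to and including $(t,G)$, the two runs make the same matches. Their sets of waiting items then differ only by the items of $U$ currently present. If no listed match is feasible in the first run, none is feasible in the second. If the first run makes a match, that match uses no item of $U$, so it is feasible in the second run. All matches of higher priority are infeasible in both runs. The selected items still have the smallest labels in their classes when $U$ is removed. Hence the second run makes the same match, which proves \eqref{eq:delete}.

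The lemma is trivial for $b=0$. Otherwise let $r=|b|$, and let $i_1,\dots,i_r$ list the classes of $b$ with multiplicity. The number $b!\binom{N^{t,G}}{b}$ counts the tuples of distinct items $\omega_1,\dots,\omega_r$ that are waiting just after the match and satisfy $\omega_l(t)=i_l$ for all $l$. By \eqref{eq:delete},
\[
b!\sum_{(t,G)\in\gM_e(\xi)}a(t)\binom{N^{t,G}}{b}
\le\sum_{\substack{\omega_1,\dots,\omega_r\in\xi\\ \text{distinct}}}\
\sum_{(t,G)\in\gM_e(\xi\setminus\{\omega_1,\dots,\omega_r\})}
a(t)\prod_{l=1}^r\one\{\omega_l(t)=i_l\}.
\]
Take expectations and apply \eqref{eq:mecke}. By Tonelli's theorem, we may integrate over $\omega_1,\dots,\omega_r$ with $\xi$ fixed. This replaces the product of indicators by $\prod_lm_{i_l}(t)=m(t)^b$.
\end{proof}

From now on, $x$ is $\epsilon$-balanced and we omit the subscript $x$ from $f$, $F$, $\Phi$, $S$ and $p$. Under any policy, the expected number of matches on $[0,T]$ is at most $|\lambda|T$.

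\subsection{Lower bound on the reward of the expert}

Under $\pi_x$, no match with $x_e>0$ is feasible between events. Hence $f(N_t)=0$, and $\gL\Phi(N_t)=S$, for almost every $t$. The process $\Phi(N_t)$ changes through matches, and through arrivals, departures and relocations. The changes of the second kind have compensator $\int_0^T\gL\Phi(N_t)\,dt=ST$. With $\psi_e=\Phi(\cdot+e)-\Phi$, we obtain
\begin{equation}\label{eq:dynkin}
\E\Phi(N_T)=ST-\sum_{e}\E\sum_{(t,G)\in\gM_e(\xi)}\psi_e\bigl(N^{t,G}\bigr).
\end{equation}
By (F2), $\psi_e=\sum_b\alpha_{e,b}\binom{\cdot}{b}$ with $\alpha_{e,b}\ge0$. By (F1), $\sum_b\alpha_{e,b}\,m^b/b!=\E\psi_e(Z)=p(e)$. Lemma~\ref{lem:palm} and the inequality $m(t)\le m$ therefore give
\[
\E\sum_{(t,G)\in\gM_e(\xi)}\psi_e\bigl(N^{t,G}\bigr)\le p(e)\,\E|\gM_e(\xi)|.
\]
Every listed match satisfies $p(e)\le g_e+\epsilon$. Moreover $N_T\le Y_T$, so $\E\Phi(N_T)\le\E\Phi(Y_T)\le\E\Phi(Z)$ by (F2) and (F1). Substituting into \eqref{eq:dynkin} yields
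\[
R_T(\pi_x)\ge(S-\epsilon|\lambda|)\,T-\E\Phi(Z).
\]
This proves the first inequality of the theorem.

\subsection{Upper bound on the reward of any online policy}

Let $\pi$ be an online policy, whose $j$-th match has composition $e_j$ and is made at time $\tau_j$. For $t\ge\tau_j$, let $G_j(t)\in\N^I$ be the composition at time $t$ of the paths of the items in this match. By the strong Markov property at $\tau_j$ and \eqref{eq:price},
\[
\E\sum_{j:\,\tau_j\le T}p(e_j)=\E\int_0^\infty\sum_{j:\,\tau_j\le\min(t,T)}F\bigl(G_j(t)\bigr)\,dt.
\]
Let $Y^T_t$ be the composition at time $t$ of all paths that start by time $T$. Distinct matches use disjoint sets of items, so the vectors $G_j(t)$ in the inner sum add up to at most $Y_t^T$. The function $F$ is superadditive and nondecreasing by (F2). Hence
\[
\E\sum_{j:\,\tau_j\le T}p(e_j)\le\int_0^\infty\E F\bigl(Y^T_t\bigr)\,dt.
\]

For $t\le T$, (F1) gives $\E F(Y_t^T)\le\E F(Z)$. If $Z'$ is an independent copy of $Z$, then $Z+Z'$ is Poisson with means $2m$. Thus
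\begin{equation}\label{eq:double}
\E F(Z)=\E f(Z+Z')-\E f(Z)=\sum_e\bigl(2^{|e|}-1\bigr)w_ex_e\le(2^k-1)S.
\end{equation}
For $t>T$, the vector $Y_t^T$ is Poisson with means at most $m\exp((t-T)B)$. These means decay exponentially, and $F$ has no constant term. So the integral over $(T,\infty)$ is at most a constant $C$ that depends neither on $T$ nor on $\pi$.

Since $g_e\le p(e)+\epsilon$ for all $e$, we conclude that
\[
R_T(\pi)\le\bigl((2^k-1)S+\epsilon|\lambda|\bigr)\,T+C.
\]
This proves the second inequality. The last claims of the theorem follow from Lemma~\ref{lem:qp}. \qed

\section{Proofs of Theorem~\ref{th:periodic} and Corollary~\ref{cor:discount}}\label{app:periodic}

\begin{proof}[Proof of Theorem~\ref{th:periodic}]
The free system $Y_t$ is Poisson with means $m(t)=m(t-1)P_t+\lambda_t$, where $m(0)=0$. Let $w_{t,e}=m(t)^e/e!$. We discard the pairs $(t,e)$ with $w_{t,e}=0$, since these matches are almost surely infeasible. For $x=(x_{t,e})$, set
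\[
f_t(n)=\sum_ex_{t,e}\binom ne,\qquad
\Phi_t(n)=\E\Bigl[\sum_{u=t}^Hf_u(Y_u)\Bigm|Y_t=n\Bigr],\qquad
S=\sum_{t=1}^H\E f_t(Y_t).
\]
Here $\Phi_t$ is defined for every $n$ through the transition kernel of the free system, and $\Phi_{H+1}=0$. Let $F_u(n)=\E[f_u(Y_u+n)-f_u(Y_u)]$. Let $e^{(t,u)}$ be the composition in period $u$ of a group whose composition in period $t$ is $e$. The prices are
\begin{equation}\label{eq:price2}
p(t,e)=\E\bigl[\Phi_t(Y_t+e)-\Phi_t(Y_t)\bigr]=\sum_{u=t}^H\E F_u\bigl(e^{(t,u)}\bigr).
\end{equation}
For $x\ge0$, the functions $\Phi_t$ and $F_t$ belong to $\gC$, by (F2) and (F3).

\emph{Choice of $x$.} By (F1), for every real vector $x$,
\begin{align*}
\sum_{t,e}w_{t,e}\,x_{t,e}\,p(t,e)
&=\sum_{t\le u}\operatorname{Cov}\bigl(f_t(Y_t),f_u(Y_u)\bigr)\\
&=\frac12\operatorname{Var}\Bigl(\sum_tf_t(Y_t)\Bigr)+\frac12\sum_t\operatorname{Var}\bigl(f_t(Y_t)\bigr)\ge0.
\end{align*}
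For $x\ge0$, the term $u=t$ in \eqref{eq:price2} shows that $p(t,e)\ge x_{t,e}$. So the constraints $x\ge0$ and $p\ge g$ are satisfied by $x=g$. As in Lemma~\ref{lem:qp}, one convex quadratic program yields $x\ge0$ such that $p(t,e)\ge g_{t,e}$, with equality whenever $x_{t,e}>0$. Its coefficients come from a backward linear recursion in $\gP$, so they are computable in polynomial time for fixed $k$. In period $t$, our schedule lists the matches with $x_{t,e}>0$, in any order.

\emph{Lower bound.} Let $N_t^-$ and $N_t$ be the states before and after the matches of period $t$. Since $f_t(N_t)=0$, we have $\E\Phi_t(N_t)=\E\Phi_{t+1}(N_{t+1}^-)$ for $t<H$, and $\Phi_H(N_H)=0$. Telescoping gives
\[
\sum_{t=1}^H\E\bigl[\Phi_t(N_t^-)-\Phi_t(N_t)\bigr]=\E\Phi_1(Y_1)=S.
\]
Each difference on the left is the sum, over the successive matches of period $t$, of the terms $\Phi_t(N^{t,G}+e)-\Phi_t(N^{t,G})$. Apply (F2), then Lemma~\ref{lem:palm} with $a$ the indicator of period $t$, then (F1). The left-hand side is at most the expected sum of the prices of the matches made. Each of these prices equals the corresponding reward, so the schedule earns at least $S$.

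\emph{Upper bound.} Under any online policy, the expected reward is at most the expected sum of the prices. The groups matched up to period $u$ are disjoint. So \eqref{eq:price2}, the Markov property and (F2) bound this sum by $\sum_u\E F_u(Y_u)$. The computation in \eqref{eq:double} bounds the latter by $(2^k-1)S$.

This last step only requires that, given the information of the policy at the time of a match, the matched items continue to move independently with the prescribed matrices.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:discount}]
Observed at times $h,\dots,Hh$, the paths follow the periodic model with
\[
P_t=\exp(hB),\qquad \lambda_t=\lambda\int_0^h\exp(uB)\,du,\qquad g_{t,e}=\exp(-\beta th)\,g_e.
\]
Let $\pi$ be a continuous-time policy with discounted value $V$. In expectation it makes at most $|\lambda|u$ matches by time $u$. Its discounted reward after time $T$ is therefore at most
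\[
g_{\max}\int_T^\infty\beta e^{-\beta u}\,|\lambda|u\,du=g_{\max}|\lambda|\,(T+1/\beta)\,e^{-\beta T}.
\]
Simulate $\pi$ on $[0,T]$ and postpone each of its matches to the next multiple of $h$. Perform the match if none of its items has jumped in the meantime. Conditionally on the past, this happens with probability at least $e^{-kqh}$. The delay multiplies the discount factor by at least $e^{-\beta h}$.

The resulting periodic policy is adapted to $(\gF_{th})_t$, so the upper bound in the previous proof applies to it. The schedule of Theorem~\ref{th:periodic} thus earns at least $1/(2^k-1)$ of its value. Letting $V$ tend to $V^\star$ gives the result.
\end{proof}

\section{Proofs of Theorem~\ref{th:tight} and Proposition~\ref{prop:buffer}}\label{app:examples}

\subsection{Proof of Theorem~\ref{th:tight}}

\paragraph{Preparation.}
The model satisfies Assumption~\ref{as:depart}, with $m_{r_0}=M^{-1}$, $m_{r_1}=m_{r_2}=M^{-4}$ and $m_d=M^{-3}$. Paths enter each urgency level with intensity at most $1$.

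We compute long-run rates by adding a \emph{tagged} item to the Poisson process of paths, as \eqref{eq:mecke} allows. Counting matches by the arrival time of one of their items does not change these rates, because the mean number of waiting items is bounded in time. Below, $o(1)$ refers to $M\to\infty$ and is uniform over times $t\ge\sqrt M$. We use two events, both defined in terms of paths only.

Suppose that a tagged recipient enters $r_1$ at time $t$. Let $t^-$ and $t^+$ be the last arrival time of a common donor before $t$ and the first one after $t$. Let $E_t$ be the event that the following conditions hold:
\begin{itemize}
\item $t^-$ exists, and the donor who arrived then has not departed by time $t$;
\item the tagged path is still in $r_1$ at time $t^+$;
\item no other path visits $r_1$ during $[t^-,t^+]$.
\end{itemize}
For $M\ge2$, a union bound gives
\begin{equation}\label{eq:E}
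\Prob(E_t^c)\le e^{-M^8t}+M^{-8}+M^{-4}+\bigl(M^{-4}+2M^{-8}\bigr)\le e^{-M^8t}+3M^{-4}.
\end{equation}
On $E_t$, under any policy, a common donor is waiting when the tagged recipient enters $r_1$.

For $t\ge\sqrt M$, let $K_t$ be the event that the following conditions hold:
\begin{itemize}
\item some recipient who arrived after $t-\sqrt M$ has its path in $r_3$ at time $t$;
\item no untagged path is in class $d$ during $[t-\sqrt M,t]$.
\end{itemize}
A recipient path of age $u\in[1,\sqrt M]$ is in $r_3$ with probability at least $1-M^{-1}-2M^{-4}-M^{-1/2}$. The number of recipients in the first condition is therefore Poisson with a mean that tends to infinity. The second condition fails with probability at most $M^{-3}+M^{-1/2}$. Hence $\Prob(K_t^c)=o(1)$.

\paragraph{Static greedy policies.}
We distinguish three cases.

\emph{Case 1: $D$ contains $(r_1,c)$ or $(c,r_1)$.} On $E_t$, the tagged recipient is matched with a common donor at time $t$ or $t^+$. By \eqref{eq:E}, unmatched recipients reach $r_2$ at a long-run rate of at most $3M^{-4}$. Each yields at most $M^3$, so $\bar\rho(\pi)\le1+3/M$.

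In the other two cases, every match uses a rare donor. Tag one that arrives at time $t$. The probability that some path is in $r_2$ at time $t$ is at most $M^{-4}$. The probability that some path enters $r_2$ during the donor's lifetime is at most $M^{-2}$.

\emph{Case 2: $D$ contains none of $(r_1,c)$, $(c,r_1)$ and $(d,r_3)$.} The tagged donor can only be matched with a recipient who is in $r_2$ or is moving from $r_2$ to $r_3$. So some path must be in $r_2$ during its lifetime, and
\[
\bar\rho(\pi)\le M^{-1}\cdot M^3\bigl(M^{-4}+M^{-2}\bigr)=1+M^{-2}.
\]

\emph{Case 3: $D$ contains $(d,r_3)$, but neither $(r_1,c)$ nor $(c,r_1)$.} The edge $\{r_3,d\}$ yields at most $M^{-1}\cdot M=1$. On $K_t$, a recipient is waiting in $r_3$ at time $t$, so the tagged donor is matched on arrival. A match on $\{r_2,d\}$ thus requires one of two things: a path is in $r_2$ at time $t$, or $K_t$ fails and a path enters $r_2$ during the donor's lifetime. The last two events depend on disjoint sets of paths, so they are independent. Hence
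\[
\bar\rho(\pi)\le1+M^{-1}\cdot M^3\bigl(M^{-4}+o(1)\,M^{-2}\bigr)=1+o(1).
\]

\paragraph{The orchestration.}
We first show that $\pi_{\rm orch}$ maintains its reserve:
\begin{equation}\label{eq:stock}
\Prob\bigl(N_{t,r_3}=0\bigr)=o(1).
\end{equation}
Let $\sigma$ be the first time, from $t-\sqrt M$ on, at which a recipient is waiting in $r_3$. On $K_t$, the recipient in the definition of $K_t$ is either waiting at time $t$ or was matched with a common donor. By \eqref{eq:switch}, such a match requires a nonempty queue $r_3$. In both cases $\sigma\le t$. Choose a recipient waiting in $r_3$ at time $\sigma$. On $K_t$ it is not matched by time $t$, since no rare donor is present. By the strong Markov property, it departs by time $t$ with probability at most $M^{-1/2}$. This proves \eqref{eq:stock}.

\emph{Edge $\{r_3,d\}$.} By \eqref{eq:stock} and $m_{r_0}+m_{r_1}+m_{r_2}=o(1)$, an arriving rare donor finds $r_3$ nonempty and the lower levels empty with probability $1-o(1)$. The match $\{r_3,d\}$ is then made. This edge yields $1-o(1)$ per unit of time.

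\emph{Edge $\{r_1,c\}$.} Tag a recipient who arrives at time $u\ge\sqrt M$ and enters $r_1$ at time $t$. The mean of $t-u$ is $1/M$. With probability $1-o(1)$, a recipient is waiting in $r_3$ at time $u$ and does not depart by time $t$, no path is in class $d$ during $[u,t]$, and $E_t$ holds. The first condition in \eqref{eq:switch} is then met at time $t$, and the tagged recipient is matched. This edge also yields $1-o(1)$.

\emph{Edge $\{r_2,d\}$.} Tag a rare donor who arrives at time $t$ and has lifetime $\ell$. Suppose that no other path is in class $d$ during $[t,t+\ell]$, and that some recipient who is in $r_0$ at time $t$ has a path entering $r_2$ before $t+\ell$. This recipient is waiting at time $t$, because $r_0$ has no compatible class. As long as both items are waiting and the recipient has not passed $r_2$, both conditions in \eqref{eq:switch} fail. Only $\{r_2,d\}$ can then be used. So the tagged donor is matched on this edge, at the latest when the recipient enters $r_2$.

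It remains to bound the probability of this event. Let $\zeta$ be a sum of two independent exponential variables with rates $M$ and $M^4$. Given $\ell$, the number of suitable recipients is Poisson with mean
\[
\theta=m_{r_0}(t)\,\Prob(\zeta<\ell\mid\ell)\le1/M,
\]
and $1-e^{-\theta}\ge(1-1/M)\theta$. Independently, there is no other rare donor with probability at least $\exp(-M^{-3}-\ell/M)$. We also have $m_{r_0}(t)=(1-o(1))/M$. With $z=M^2+1/M$, the event therefore has probability at least
\[
\frac{1-o(1)}{M}\,\E\bigl[e^{-\ell/M}\one\{\zeta<\ell\}\bigr]
=\frac{1-o(1)}{M}\cdot\frac{M^2}{z}\cdot\frac{M}{M+z}\cdot\frac{M^4}{M^4+z}
=\frac{1-o(1)}{M^2}.
\]
This edge yields at least $M^{-1}\cdot M^3\cdot(1-o(1))M^{-2}=1-o(1)$.

Adding the three edges gives $\rho(\pi_{\rm orch})\ge3-o(1)$. Priority experts are static greedy policies, so the supremum in the theorem is at least $3$. It is at most $3$ by Theorem~\ref{th:main}. \qed

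\subsection{Proof of Proposition~\ref{prop:buffer}}

Let $M\ge2$. Recipients arrive at rate $1$ in class $r_1$. They leave $r_j$ at rate $M^{-j}$, relocating to $r_{j+1}$ if $j<J$ and departing if $j=J$. Donors of a single class $c$ arrive at rate $M^J$ and depart at rate $1$. The match $\{r_j,c\}$ pays $M^{j-1}$.

Under any policy, donors are matched at a long-run rate of at most $1$. They depart at a rate of at most $1$, since $L=1$. A donor who finds the queue $c$ empty is not discarded. Hence this queue is empty for at most a fraction $2M^{-J}$ of the time. At every instant, the total intensity with which recipients enter classes is at most $1+\sum_{j\geq 1}M^{-j}\le2$. Entries that find no waiting donor therefore occur at a rate of at most $4M^{-J}$.

\emph{Static greedy policies.} If $D$ is empty, there is nothing to prove. Otherwise, let $j$ be the lowest level such that $D$ contains $(r_j,c)$ or $(c,r_j)$. Recipients enter $r_j$ at a rate of at most $M^{-(j-1)}$, so this level yields at most $1$.

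If $(r_j,c)\in D$, only a recipient who found no donor can move beyond $r_j$. If $(c,r_j)\in D$, every donor who arrives while $r_j$ is occupied triggers a match. Then $r_j$ is occupied for at most a fraction $M^{-J}$ of the time. In both cases, recipients move beyond $r_j$ at a rate of at most $4M^{-J}$. Each yields at most $M^{J-1}$, so $\bar\rho(\pi)\le1+4/M$.

\emph{A state-dependent policy.} Match a recipient exactly when it enters an occupied class and a donor is waiting. The occupancies of $r_1,\dots,r_J$ then form a finite irreducible Markov chain. Treat the source as a class $r_0$ that is always occupied. In the stationary regime, $r_j$ fills and empties at the same rate, so
\[
M^{-(j-1)}\,\Prob(r_{j-1}\text{ occupied},\ r_j\text{ empty})=M^{-j}\,\Prob(r_j\text{ occupied})\le M^{-j}.
\]
By induction on $j$, both $r_{j-1}$ and $r_j$ are occupied with probability at least $1-j/M$. Level $j$ thus yields at least
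\[
M^{j-1}\Bigl(M^{-(j-1)}(1-j/M)-4M^{-J}\Bigr)\ge1-\frac{j+4}{M}.
\]
Summing over $j$ and taking $M$ large proves the proposition. \qed

\end{document}
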